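# Horizon Dependence of Policy Iteration for Finite Population LQG Social Control: A Spectral Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how the number of steps of finite-horizon policy iteration depends on the horizon $T$ in finite-population linear quadratic Gaussian (LQG) social control with multiplicative noise. The initial gain is constant in time and need not be stabilizing. The system is mean-square stabilizable without redundant inputs, policy evaluation is exact, and the weights may be indefinite subject to matrix inequalities. The iteration for the mean field Riccati equation converges uniformly in $T$ for every such system. The iteration for the individual Riccati equation does not. For one system with three states, two inputs and positive definite weights, it needs $\Omega(T/\log T)$ steps, while $T+1$ steps always suffice. In contrast, for almost every system with at least three states and no more inputs than noise sources, it converges uniformly in $T$ from every constant gain. In all dimensions, a sufficiently small probing term restores uniform convergence, and it can be removed after finitely many steps to reach the exact optimum.

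## 1 Introduction

Model-free algorithms for LQG social control are often data-based versions of policy iteration (PI). On an infinite horizon, PI has to start from a stabilizing gain, which is hard to obtain without a model. On a finite horizon it can start from any gain. We ask whether this removes the difficulty or only turns it into an iteration count that grows with the horizon.

### 1.1 Mean field social control

Asymptotically optimal decentralized strategies for large cooperative populations were constructed in [2]. Finite populations were treated in [3], and in discrete time with indefinite weights in [4]. There the gains come from two Riccati equations, one for individual fluctuations and one for the mean field.

Guo, Wang and Wang [1] designed model-free PI schemes for both equations under multiplicative noise. They also raised the question of how the finite-horizon and infinite-horizon schemes are related. They showed that, from a stabilizing initial gain, each finite-horizon iterate tends to its infinite-horizon counterpart as $T\to\infty$. To find such a gain, they use system identification. Their comparison leaves open the case of a non-stabilizing gain.

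### 1.2 Policy iteration

Infinite-horizon PI goes back to Kleinman [5] and Hewer [6]; see [7] for multiplicative noise. An initial stabilizing gain can be computed by varying a discount or a spectral shift [8, 9, 10]. Finite-horizon PI for noise-free systems is studied in [11]. Wu and Zhu [12] run it on a sequence of growing horizons to produce a stabilizing gain. For finite Markov decision processes, [13] gives horizon-based and gap-dependent iteration bounds, and [14, 15] give lower bounds in terms of the number of states.

Our limiting iteration is a matrix analogue of the method of Howard and Matheson [16] and of greedy optimization of the Perron eigenvalue [17]. The comparison of successive normalized eigenvectors follows the pattern of average-cost PI; see [18].

### 1.3 Contribution

To our knowledge, the dependence on $T$ of finite-horizon PI from a non-stabilizing gain has not been determined for systems with multiplicative noise. Under Assumption 1 below, with exact evaluation and constant initial gains, we prove the following.

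(1) The mean field iteration has cost bounded uniformly in $T$ after $n$ steps, where $n$ is the state dimension. It then converges uniformly in $T$ (Theorem 1).

(2) The individual iteration can keep an exponentially large cost for order $T/\log T$ steps, on a fixed system with one scalar noise (Theorem 2). Thus the elementary bound $T+1$ is sharp up to a logarithm.

(3) For almost every system with $n\ge3$ and no more inputs than noise sources, the individual iteration converges uniformly in $T$ from every constant gain (Theorems 3 and 4). In the model of [1], this is the single-input case.

(4) For every system, a sufficiently small model-free change in the evaluation step, used for finitely many steps, gives uniform convergence (Theorem 5).

### 1.4 Notations

Symmetric matrices are ordered by positive semidefiniteness. We write $|x|_X^2=x^\top Xx$ and $\langle X,Y\rangle=\operatorname{tr}(XY)$, and $\|\cdot\|$ is the spectral norm. The vectors $e_1,e_2,\dots$ form the standard basis.

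## 2 Problem Formulation

Agent $j\in\{1,\dots,N\}$ has state $x^j_k\in\mathbb R^n$, input $u^j_k\in\mathbb R^m$ and dynamics

$$x^j_{k+1}=A_0x^j_k+B_0u^j_k+\sum_{l=1}^d(A_lx^j_k+B_lu^j_k)w^j_{l,k},\tag{1}$$

where the $w^j_{l,k}$ are independent standard Gaussian variables. The model of [1] has $d=1$. With $x^{(N)}_k=\frac1N\sum_jx^j_k$, the social cost is

$$J_{\rm soc}=\sum_{j=1}^N\mathbb E\Big[\sum_{k=0}^{T+1}|x^j_k-\Gamma x^{(N)}_k|_Q^2+\sum_{k=0}^T|u^j_k|_R^2\Big].\tag{2}$$

Put $\bar Q=(I-\Gamma)^\top Q(I-\Gamma)$, $Q_N=(1-\frac1N)Q+\frac1N\bar Q$ and $F_l(K)=A_l+B_lK$. Define

$$\mathcal L_K(X)=\sum_{l=0}^dF_l(K)^\top XF_l(K),\quad \mathcal B(X)=\sum_{l=0}^dB_l^\top XB_l,\quad \mathcal M(X)=\sum_{l=0}^dB_l^\top XA_l .$$

Let $\rho(K)$ be the spectral radius of $\mathcal L_K$ on symmetric matrices. The gain $K$ is *stabilizing* if $\rho(K)<1$.

The decentralized strategies of [1, 4] have the form $u^j_k=K_k(x^j_k-\mathbb Ex^j_k)+\bar K_k\mathbb Ex^j_k$. The *individual iteration* of [1] is

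$$P^i_k=Q_N+(K^i_k)^\top RK^i_k+\mathcal L_{K^i_k}(P^i_{k+1}),\qquad P^i_{T+1}=Q_N,\tag{3}$$

$$K^{i+1}_k=-\big(R+\mathcal B(P^i_{k+1})\big)^{-1}\mathcal M(P^i_{k+1}).\tag{4}$$

Its limit is the Riccati solution $P_k$. The *mean field iteration* is

$$S^i_k=\bar Q+(\bar K^i_k)^\top R\bar K^i_k+F_0^\top S^i_{k+1}F_0+\sum_{l=1}^dF_l^\top P_{k+1}F_l,\qquad S^i_{T+1}=\bar Q,\tag{5}$$

where $F_l=F_l(\bar K^i_k)$, and $\bar K^{i+1}_k$ minimizes the right side over the gain.

Write $\mathcal H_l(X)=[A_l\ B_l]^\top X[A_l\ B_l]$.

**Assumption 1.** A stabilizing gain $K^{\rm s}$ exists, and $\mathcal B(I)>0$. There are symmetric $\tilde P\le Q_N$ and $\tilde S\le\bar Q$ such that

$$W=\operatorname{diag}(Q_N-\tilde P,R)+\sum_{l=0}^d\mathcal H_l(\tilde P)>0,$$

$$\bar W=\operatorname{diag}(\bar Q-\tilde S,R)+\mathcal H_0(\tilde S)+\sum_{l=1}^d\mathcal H_l(\tilde P)>0 .$$

Assumption 1 is in force throughout, and no algorithm below uses $K^{\rm s}$. The inequalities are a standard way to admit indefinite weights; cf. [19]. If $Q_N,\bar Q,R>0$, they hold with $\tilde P=\tilde S=0$.

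We reverse time by $t=T+1-k$. A subscript $t$ always refers to reversed time. Both $Z^i_t=P^i_k-\tilde P$ and $Z^i_t=S^i_k-\tilde S$ satisfy a recursion

$$Z^i_{t+1}=\mathcal T_{t,K^i_t}(Z^i_t),\qquad \mathcal T_{t,K}(X)=\begin{bmatrix}I\\K\end{bmatrix}^\top W_t\begin{bmatrix}I\\K\end{bmatrix}+\mathcal L_K(X),\tag{6}$$

with $Z^i_0=Z_0\ge0$, where $K^{i+1}_t$ minimizes $\mathcal T_{t,K}(Z^i_t)$. Let $\mathcal R_t(X)=\min_K\mathcal T_{t,K}(X)$. The optimal values satisfy $Z_{t+1}=\mathcal R_t(Z_t)$, and $K_t$ denotes the optimal gain. Comparison with $K^{\rm s}$ shows that $Z_t$ is bounded whenever $W_t$ is.

For (3), $W_t=W$. For (5), $\mathcal L_K$ keeps only its term $l=0$, and $W_t=\bar W+\sum_{l\ge1}\mathcal H_l(P_{T+1-t}-\tilde P)$. In both cases $\alpha I\le W_t\le\beta I$ for some $\alpha,\beta>0$.

If the initial gain is constant, $K^0_t\equiv K^0$, then the array $(Z^i_t)$ does not depend on $T$.

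**Definition 1.** The iteration is *horizon-free* if $\Delta_i:=\sup_{t\ge0}\|Z^i_t-Z_t\|\to0$ as $i\to\infty$.

**Problem 1.** Determine how many steps the two iterations may need at horizon $T$ from a constant initial gain.

**Problem 2.** Find conditions under which the individual iteration is horizon-free from every constant initial gain.

## 3 Main results for Problem 1

### 3.1 Uniform convergence and the mean field iteration

The monotonicity in part (a) of the next lemma is from [1]. Part (b) shows that one bounded iterate suffices for uniform convergence.

**Lemma 1.** *For arbitrary initial gains $K^0_t$, the following hold.*

*(a) $0\le Z_t\le Z^{i+1}_t\le Z^i_t$ and $Z^{i+1}_{t+1}\le\mathcal R_t(Z^i_t)$. Moreover $Z^i_t=Z_t$ for $t\le i$, so $T+1$ steps always suffice.*

*(b) If $\sup_t\|Z^{i_0}_t\|<\infty$ for some $i_0$, then there is $i_1$ such that*

$$\Delta_i\le 2^{-2^{\,i-i_1}},\qquad i\ge i_1 .\tag{7}$$

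*(c) In case (b), the matrices $P^i_k$ and $K^i_k$ of (3)–(4) at $k=0$ tend to the stabilizing Riccati solution and its gain as $\min(i,T)\to\infty$.*

*Proof.* Let $\Upsilon_t(X)\ge\alpha I$ be the coefficient of the quadratic term in $K$ of $\mathcal T_{t,K}(X)$, for $X\ge0$. Completing squares gives

$$Z^i_{t+1}-Z^{i+1}_{t+1}=\mathcal L_{K^{i+1}_t}(Z^i_t-Z^{i+1}_t)+(K^i_t-K^{i+1}_t)^\top\Upsilon_t(Z^i_t)(K^i_t-K^{i+1}_t),\tag{8}$$

$$Z^i_{t+1}-Z_{t+1}=\mathcal L_{K^i_t}(Z^i_t-Z_t)+(K^i_t-K_t)^\top\Upsilon_t(Z_t)(K^i_t-K_t).\tag{9}$$

Induction on $t$ gives the ordering. Hence $Z^{i+1}_{t+1}\le\mathcal T_{t,K^{i+1}_t}(Z^i_t)=\mathcal R_t(Z^i_t)$, and induction on $i$ finishes (a).

For (b), the boundedness of $Z_t$ gives $\gamma<1$ with

$$\mathcal L_{K_t}(Z_t)\le Z_{t+1}-\alpha I\le\gamma Z_{t+1}.\tag{10}$$

Since $Z_t\ge\alpha I$ for $t\ge1$, there is $c$ with $Z^{i_0}_t-Z_t\le cZ_t$ for all $t$. By (a), $Z^{i+1}_{t+1}-Z_{t+1}\le\mathcal L_{K_t}(Z^i_t-Z_t)$. Thus $Z^i_t-Z_t\le c\gamma^{i-i_0}Z_t$, and $\Delta_i\to0$.

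The minimizing gain is Lipschitz on bounded sets of positive semidefinite matrices, uniformly in $t$. So for $i\ge i_0$, the last term of (9) at index $i+1$ is at most $c_1\Delta_i^2I$. We also have $\mathcal L_{K^{i+1}_t}(Z^{i+1}_t)\le Z^{i+1}_{t+1}-\alpha I$. Induction on $t$ then gives

$$Z^{i+1}_t-Z_t\le(c_1\Delta_i^2/\alpha)Z^{i+1}_t .$$

Hence $\Delta_{i+1}\le c_2\Delta_i^2$, which proves (7).

For (c), let $Z_\infty$ be the stabilizing solution for the weight $W>0$, and $K_\infty$ its gain. It exists by stabilizability [20]. Then

$$Z_{t+1}-Z_\infty\le\mathcal L_{K_\infty}(Z_t-Z_\infty),\qquad Z_\infty-Z_{t+1}\le\mathcal L_{K_t}(Z_\infty-Z_t).$$

By $\rho(K_\infty)<1$ and (10), $Z_t\to Z_\infty$. Now apply (b). $\square$

**Theorem 1.** *From every constant initial gain, the mean field iteration (5) satisfies $\sup_t\|Z^n_t\|<\infty$. Hence it is horizon-free, with rate (7). The same holds for (3)–(4) when $d=0$.*

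*Proof.* In both cases (6) has the single closed-loop matrix $F_0(K)$. Let $\mathcal C$ be the controllable subspace of $(A_0,B_0)$. Let $\mathcal S$ be the spectral subspace of $F_0(K^0)$ for the eigenvalues of modulus less than one.

The map induced by $F_0(K)$ on $\mathbb R^n/\mathcal C$ does not depend on $K$, and it is stable because $F_0(K^{\rm s})$ is. Therefore $\mathcal C+\mathcal S=\mathbb R^n$.

For $x\in\mathcal S$, the trajectory under $K^0$ decays geometrically. So $x^\top Z^n_tx\le x^\top Z^0_tx$ is bounded in $t$.

For $x\in\mathcal C$, fix inputs that steer $x$ to zero in $n$ steps. By Lemma 1(a), for $t\ge n$,

$$Z^n_t\le\mathcal R_{t-1}\circ\dots\circ\mathcal R_{t-n}(Z^0_{t-n}).$$

The right side is the value of an $n$-step problem with terminal weight $Z^0_{t-n}$. The chosen inputs pay no terminal cost, so $x^\top Z^n_tx$ is bounded in $t$.

Finally, $|x+y|_X^2\le2|x|_X^2+2|y|_X^2$ for $X\ge0$. Hence $Z^n_t$ is bounded, and Lemma 1(b) applies. $\square$

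### 3.2 A lower bound for the individual iteration

With noise, the state cannot in general be steered to zero, and the conclusion of Theorem 1 can fail. Consider the system with $d=1$ given by

$$x_1^+=u_1+\tfrac12x_1w,\qquad x_2^+=(x_2+u_2)w,\qquad x_3^+=x_3+u_1+x_2w .\tag{11}$$

Take any $N\ge2$ and $\Gamma=\theta I$ with $\theta\ne1$. Let $R=I$, and let $Q$ be the positive multiple of $I$ for which $Q_N=I$. The feedback $u=(-x_3,-x_2)$ is stabilizing, so Assumption 1 holds with $\tilde P=\tilde S=0$.

**Theorem 2.** *Apply (3)–(4) to (11) from the constant feedback $u=(2x_1,-x_2)$. Put $\ell=\lceil20\log_2(T+3)\rceil$. Then*

$$(P^i_1)_{11}\ge2^T\qquad\text{whenever}\quad i+1\le\frac{T}{2\ell},$$

*whereas the optimal value satisfies $(P_1)_{11}\le4/3$.*

The input $u_1$ is the only way to stabilize $x_3$, but it also excites $x_1$. It is therefore hardly used while $x_1$ is expensive. In turn, $x_1$ stays expensive as long as the cost of $x_3$ keeps changing from one iterate to the next. The proof shows that this loop loses only a power of $T$ per step.

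*Proof.* Put $M=T+3$. We may assume $T\ge2\ell$, so $M\ge8$. Here $Z_0=I$ and $P^i_1=Z^i_T$, and we use only $0\le t\le T$. The one-step cost with continuation weight $X$ is

$$|x|^2+|u|^2+|(u_1,\,0,\,x_3+u_1)|_X^2+|(\tfrac12x_1,\,x_2+u_2,\,x_2)|_X^2 .\tag{12}$$

Taking $x=e_1$ and $u=0$ gives $\mathcal R_t(X)_{11}\le1+X_{11}/4$. This proves the bound on the optimal value.

*Step 1: the scalar recursions.* We claim that every iterate has the form

$$Z^i_t=\begin{bmatrix}E^i_t&g^i_t&f^i_t\\ g^i_t&p^i_t&0\\ f^i_t&0&h^i_t\end{bmatrix},\qquad f^i_t=0\ \text{ for } i\ge1 .$$

For $i=0$, substituting the initial feedback in (12) gives this form, with

$$h^0_{t+1}=1+h^0_t,\quad p^0_{t+1}=2+h^0_t,\quad f^0_{t+1}=2f^0_t+2h^0_t,\quad g^0_{t+1}=\tfrac12f^0_t .$$

Thus $f^0_t,g^0_t\ge0$, and $g^0_t\ge2^{t-2}$ for $t\ge2$.

If $Z^i_t$ has the displayed form, the minimizer of (12) with $X=Z^i_t$ is

$$u_1=-a^i_tx_3,\qquad x_2+u_2=\kappa^i_t\big(x_2-\tfrac12g^i_tx_1\big),$$

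where

$$a^i_t=\frac{f^i_t+h^i_t}{1+E^i_t+2f^i_t+h^i_t},\qquad \kappa^i_t=\frac1{1+p^i_t}.$$

Under this feedback, (12) is a form in $x_3$ plus a form in $(x_1,x_2)$, whatever $X$ is. This proves the claim.

Since $I\le Z^i_t\le Z^0_t$, we have $1\le h^i_t\le M$ and $1+p^i_t\le M$. Lemma 1(a) gives

$$E^{i+1}_{t+1}\le1+E^i_t/4 .\tag{13}$$

The coefficient of $2x_1x_2$ in (12), with $X=Z^{i+1}_t$, is

$$g^{i+1}_{t+1}=\tfrac12\kappa^i_tg^{i+1}_t+\tfrac12(\kappa^i_t)^2\,(p^i_t-p^{i+1}_t)\,g^i_t .\tag{14}$$

By induction, all $g^i_t$ are nonnegative.

Put $\delta^i_t=h^i_t-h^{i+1}_t\ge0$. Evaluating (8) at $e_2$ gives

$$p^i_{t+1}-p^{i+1}_{t+1}\ge\delta^i_t,\qquad p^0_{t+1}-p^1_{t+1}\ge\kappa^0_t\ge1/M .\tag{15}$$

The first bound comes from the first term of (8), and the second bound from its second term. For $i\ge1$, evaluating (8) at $e_3$ gives

$$\delta^i_{t+1}=(1-a^i_t)^2\delta^i_t+(a^i_t)^2(E^i_t-E^{i+1}_t)+(a^i_t-a^{i-1}_t)^2(1+E^i_t+h^i_t).\tag{16}$$

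All three terms are nonnegative.

*Step 2: each step changes the cost of $x_3$.* Fix $i\ge1$. Let $\tau=\tau_i$ be the last $t\le T$ with $E^i_t\le4M^2$, which exists because $E^i_0=1$. We show that

$$\delta^i_t\ge\tfrac12M^{-16},\qquad \tau+2\le t\le T .\tag{17}$$

Assume $\tau+2\le T$, and consider two cases.

Suppose $E^{i-1}_\tau>M^8$. Positive semidefiniteness gives $(f^{i-1}_\tau)^2\le ME^{i-1}_\tau$, and hence $a^{i-1}_\tau\le2M^{-7/2}\le1/(10M^2)$. On the other hand, $a^i_\tau\ge1/(2+4M^2)\ge1/(5M^2)$. The third term of (16) gives $\delta^i_{\tau+1}\ge M^{-16}$.

Suppose instead $E^{i-1}_\tau\le M^8$. By (13) and the choice of $\tau$,

$$4M^2<E^i_{\tau+1}\le1+M^8/4,\qquad E^{i+1}_{\tau+1}\le1+M^2 .$$

So $a^i_{\tau+1}\ge M^{-8}$, and the second term of (16) gives $\delta^i_{\tau+2}\ge M^{-16}$.

For $t>\tau$ we have $0\le a^i_t\le1/(4M)$. A product of at most $T$ such factors $(1-a^i_t)^2$ is at least $1/2$. In both cases, (17) now follows from the first term of (16).

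*Step 3: the entry $g$ survives.* Combining (14), (15) and (17), we obtain

$$g^{i+1}_{t+1}\ge M^{-19}g^i_t\tag{18}$$

for $\tau_i+3\le t<T$ when $i\ge1$, and for $1\le t<T$ when $i=0$. We prove by induction on $i$ that

$$g^i_t\ge M^2\,2^{\,t-(i+1)\ell},\qquad (i+1)\ell\le t\le T .\tag{19}$$

For $i=0$, this follows from $g^0_t\ge2^{t-2}$ and $2^\ell\ge M^{20}$.

Suppose (19) holds for $i$. On its range, $E^i_t\ge(g^i_t)^2/p^i_t\ge M^3>4M^2$. Hence $\tau_i<(i+1)\ell$ if $i\ge1$. For $(i+2)\ell\le t\le T$ we may therefore apply (18) at $t-1$. Since $2^\ell\ge2M^{19}$, this gives (19) for $i+1$.

Finally, if $(i+1)\ell\le T/2$, then $E^i_T\ge(g^i_T)^2/M\ge4^{\,T-(i+1)\ell}\ge2^T$. $\square$

**Remark 1.** In Theorem 2, the system, the weights and the initial gain do not depend on $T$. For every fixed $i$, the value matrix of the $i$-th policy grows exponentially in $T$. So the stabilizing initial gain cannot in general be dropped from the comparison of the two horizons in [1].

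## 4 Main results for Problem 2

### 4.1 Model-based policy iteration

Call a nonzero tuple $(F_l)$ of real $r\times r$ matrices *primitive* if it satisfies two conditions:

- It has no common invariant subspace in $\mathbb C^r$ other than $0$ and $\mathbb C^r$.
- It has no *cyclic decomposition* $\mathbb C^r=\bigoplus_{j\in\mathbb Z/p}\mathcal E_j$, with $p\ge2$, $\mathcal E_j\ne0$ and $F_l\mathcal E_j\subset\mathcal E_{j+1}$ for all $l,j$.

We use two Perron–Frobenius facts. First, the map $X\mapsto\sum_lF_l^\top XF_l$ and its adjoint always have positive semidefinite eigenvectors for the spectral radius. Second, if the tuple is primitive, the spectral radius is a positive, algebraically simple eigenvalue with a positive definite eigenvector, and all other eigenvalues have smaller modulus [21].

**Definition 2.** System (1) is *regular* if every real gain $K$ is of one of the following types.

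(I) The tuple $(F_l(K))$ is primitive.

(II) We have $n\ge3$, and the tuple has exactly one nonzero proper invariant subspace in $\mathbb C^n$. This subspace is the complexification of a real hyperplane $H=v^\perp$ with $|v|=1$. The restriction to $H$ is primitive, and $\mathcal B(vv^\top)>0$.

For type II, write $v^\top F_l(K)=\phi_lv^\top$ and $q=\sum_l\phi_l^2$. Then $\mathcal L_K(vv^\top)=q\,vv^\top$.

**Lemma 2.** *For a regular system, the following hold.*

*(a) If $K$ is of type II, no $X>0$ satisfies $\mathcal L_K(X)\le qX$.*

*(b) The number $\rho(K)>0$ is the only eigenvalue of $\mathcal L_K$ of maximal modulus. Its geometric multiplicity is one, and its algebraic multiplicity is at most two.*

*(c) Let $V(K)\ge0$ be its eigenvector of norm one. Either $V(K)>0$ and $\rho(K)$ is simple, or $K$ is of type II with $q=\rho(K)$ and $V(K)=vv^\top$. The map $V$ is continuous, and $\mathcal B(V(K))>0$.*

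*(d) Each set $\{K:\rho(K)\le c\}$ is bounded.*

*Proof.* (a) Suppose such an $X$ exists. Take $x\ne0$ orthogonal to $H$ in the inner product defined by $X$. Then $F_lx=\phi_lx+y_l$ with $y_l\in H$, and

$$x^\top\mathcal L_K(X)x=q|x|_X^2+\sum_l|y_l|_X^2 .$$

So all $y_l$ vanish, and $x$ spans an invariant line. This contradicts type II.

(b), (c) For type I, the spectral statements are the facts quoted above. For type II, let $G_l$ be the restriction of $F_l$ to $H$. Let $\rho_H$ and $V_H>0$ be the spectral radius and eigenvector for $(G_l)$.

In coordinates adapted to $H$, the operator $\mathcal L_K$ is block triangular. Its diagonal blocks are $X\mapsto\sum_lG_l^\top XG_l$, the matrix $\sum_l\phi_lG_l^\top$, and the number $q$. The middle block is zero if $q=0$. If $q>0$ and $\sum_l\phi_lG_lx=\lambda x$ with complex $x\ne0$, then

$$\sum_l\Big|G_lx-\frac{\lambda\phi_l}{q}x\Big|_{V_H}^2=\Big(\rho_H-\frac{|\lambda|^2}{q}\Big)|x|_{V_H}^2 ,$$

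where the norm is Hermitian. The left side is positive because there is no invariant line. So $|\lambda|^2<q\rho_H$. It follows that $\rho(K)=\max(q,\rho_H)$ is the only eigenvalue of maximal modulus. It is simple unless $q=\rho_H$, in which case it is double.

Suppose $q=\rho_H$ and that $X$ is an eigenvector independent of $vv^\top$. By the triangular form, its restriction to $H$ is a nonzero multiple of $V_H$. After a change of sign and the addition of a large multiple of $vv^\top$, it is positive definite. This contradicts (a).

The kernel of $V(K)$ is invariant under all $F_l(K)$, so it is $0$ or $H$. This gives the alternative in (c) and $\mathcal B(V(K))>0$. Continuity follows from uniqueness and the compactness of the unit sphere.

(d) Suppose $\rho(K_j)\le c$ and $\|K_j\|\to\infty$. Choose $X_j>0$ with $\mathcal L_{K_j}(X_j)\le(c+1)X_j$, scaled to have smallest eigenvalue one. Along a subsequence, orthonormal eigenbases of $X_j$ converge, and each eigenvalue has a limit in $[1,\infty]$. Let $H\ne0$ be spanned by the limit eigenvectors whose eigenvalues stay bounded.

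Let $\xi_j\to\xi$ be one of these eigenvector sequences. The numbers $|F_l(K_j)\xi_j|_{X_j}$ are bounded. Since $X_j\ge I$ and $\mathcal B(I)>0$, the vectors $K_j\xi_j$ are bounded. Any of their limit points $u$ satisfies $A_l\xi+B_lu\in H$ for all $l$. So $H$ is invariant for some gain.

If $H=\mathbb R^n$, then $K_j$ is bounded, a contradiction. Otherwise regularity gives $H=v^\perp$ with $\mathcal B(vv^\top)>0$, and $X_j/\|X_j\|\to vv^\top$. Since $\mathcal L_{K_j}(X_j/\|X_j\|)\le(c+1)I$, the gains $K_j$ are again bounded. $\square$

The next lemma describes policy evaluation far from the terminal time. It does not require regularity.

**Lemma 3.** *Let $K_t\to K$, and let $X_{t+1}=\mathcal T_{t,K_t}(X_t)$ with $X_0\ge0$.*

*(a) If $\rho(K)<1$, then $X_t$ is bounded.*

*(b) If $\rho(K)\ge1$ and $\mathcal L_K$ has the properties in Lemma 2(b), then $\|X_t\|\to\infty$ and $X_t/\|X_t\|\to V(K)$.*

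*Proof.* In case (a), a strict Lyapunov inequality for $\mathcal L_K$ holds uniformly for $\mathcal L_{K_t}$ when $t$ is large. This gives boundedness.

For (b), write $\mathcal L=\mathcal L_K$, $\rho=\rho(K)$ and $V=V(K)$. For fixed $J$, the recursion gives $X_t\ge\alpha\sum_{j<J}\mathcal L^j(I)-o(1)I$. Since $\mathcal L^j(I)\ge\rho^jV\ge V$, we get $\|X_t\|\to\infty$. Hence

$$X_{t+1}=\mathcal L(X_t)+o(\|X_t\|).\tag{20}$$

Split $X=X^++X^-$, where $X^+$ lies in the generalized eigenspace $\mathcal D$ of $\rho$ and $X^-$ lies in its spectral complement. Choose $0<a<b<\rho$ and norms with $|\mathcal LX^+|\ge b|X^+|$ and $|\mathcal LX^-|\le a|X^-|$. Both components of the remainder in (20) are at most $\eta_t\max(|X_t^+|,|X_t^-|)$, where $\eta_t\to0$. Enlarge $\eta_t$ so that it bounds $\mathcal L_{K_t}-\mathcal L$ in the same way. Fix $t_0\ge1$ with $\eta_t\le\eta:=(b-a)/3$ for $t\ge t_0$.

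If $|X_t^-|\le|X_t^+|$ at some $t\ge t_0$, this inequality persists. From then on $|X^+_{t+1}|\ge(b-\eta)|X^+_t|$, and the ratio $r_t=|X_t^-|/|X_t^+|$ satisfies

$$r_{t+1}\le\frac{ar_t+\eta_t}{b-\eta_t}.$$

Thus $r_t\to0$.

If the inequality never holds, then $\|X_t\|=O((a+\eta)^t)$. To exclude this, let $Y_{t_0}=V$ and $Y_{t+1}=\mathcal L_{K_t}(Y_t)$. The preceding argument gives $\|Y_t\|\ge c(b-\eta)^t$ with $c>0$. Positivity gives $0\le\alpha Y_t\le X_t$, which is a contradiction.

So the set $\Omega$ of limit points of $X_t/\|X_t\|$ lies in $\mathcal D$. By (20), the map $X\mapsto\mathcal LX/\|\mathcal LX\|$ sends $\Omega$ onto itself. On $\mathcal D$ we have $\mathcal L/\rho=\mathrm{id}+\mathcal N$ with $\mathcal N^2=0$. Hence each $X\in\Omega$ satisfies $X+j\mathcal NX\ge0$ for all $j\in\mathbb Z$. This forces $\mathcal NX=0$, so $X=V$. $\square$

For a regular system, define the continuous map

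$$\mathcal G(K)=-\mathcal B(V(K))^{-1}\mathcal M(V(K)).$$

With $V=V(K)$ and $K^+=\mathcal G(K)$, every gain $L$ satisfies

$$\mathcal L_L(V)=\mathcal L_{K^+}(V)+(L-K^+)^\top\mathcal B(V)(L-K^+).\tag{21}$$

**Lemma 4.** *For a regular system, every orbit of $\mathcal G$ contains a stabilizing gain.*

*Proof.* Taking $L=K$ in (21) gives $\mathcal L_{K^+}(V)\le\rho(K)V$. If $V>0$, it follows that $\rho(K^+)\le\rho(K)$.

If $V=vv^\top$, the same identity shows that $K^+=K$ on $H$. So $K^+$ is of type II, with the same $H$ and $\rho_H$. Let $q^+$ be its value of $q$. Taking $L=K^{\rm s}$ gives $q^+V\le\mathcal L_{K^{\rm s}}(V)$, and iterating this inequality yields

$$q^+<1 .\tag{22}$$

Also $q^+\le\rho(K)$, so again $\rho(K^+)\le\rho(K)$.

Suppose an orbit contains no stabilizing gain. Its spectral radii decrease to some $\rho\ge1$, and by Lemma 2(d) it has a limit point $K_{(0)}$. Put $K_{(j)}=\mathcal G^j(K_{(0)})$, $\mathcal L_j=\mathcal L_{K_{(j)}}$ and $V_j=V(K_{(j)})$. By continuity, $\rho(K_{(j)})=\rho$ for all $j$.

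We claim that $V_{j+1}>0$ for all $j\ge0$. Otherwise $K_{(j+1)}$ is of type II with $q=\rho$. If $V_j$ is singular, this contradicts (22). If $V_j>0$, then $\mathcal L_{j+1}(V_j)\le\rho V_j$ contradicts Lemma 2(a). In particular, $\rho$ is a simple eigenvalue of $\mathcal L_j$ for $j\ge1$.

For $j\ge1$, let $\Sigma_j\ge0$ be the eigenvector of the adjoint $\mathcal L_j^*$ for $\rho$, with trace one. Apply (21) with $L=K=K_{(j)}$ and pair it with $\Sigma_{j+1}$. The two terms containing $\mathcal L$ both equal $\rho\langle\Sigma_{j+1},V_j\rangle$. Therefore

$$(K_{(j)}-K_{(j+1)})\Sigma_{j+1}=0 .$$

It follows that $\mathcal L_j^*(\Sigma_{j+1})=\rho\Sigma_{j+1}$. So all $\Sigma_j$ equal one matrix $\Sigma$.

Put $U_1=V_1$ and $U_{j+1}=\lim_{s\to\infty}(\mathcal L_{j+1}/\rho)^s(U_j)$. Then

$$\langle\Sigma,U_{j+1}\rangle=\langle\Sigma,U_j\rangle=\langle\Sigma,V_1\rangle>0,$$

so each $U_j$ is a positive multiple of $V_j$. The sequence defining $U_{j+1}$ is decreasing. By (21) and $\rho\ge1$,

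$$0\le U_{j+1}\le\mathcal L_{j+1}(U_j)/\rho\le\mathcal L_{K^{\rm s}}(U_j).$$

Hence $U_j\to0$, a contradiction. $\square$

**Theorem 3.** *Let the system be regular, and let $K^0$ be any constant gain. Let $i_0$ be the first index for which $\mathcal G^{i_0}(K^0)$ is stabilizing. Then the iterates of (3)–(4) are bounded uniformly in $k$ and $T$ exactly when $i\ge i_0$. In particular, the iteration is horizon-free, with rate (7). The index $i_0$ does not depend on $Q$, $R$, $\Gamma$ or $N$.*

*Proof.* The index $i_0$ is finite by Lemma 4. We show that $K^i_t\to\mathcal G^i(K^0)$ as $t\to\infty$, for each $i\le i_0$. This is clear for $i=0$.

Suppose it holds for some $i<i_0$. By Lemma 3(b), $\|Z^i_t\|\to\infty$ and $Z^i_t/\|Z^i_t\|\to V(\mathcal G^i(K^0))$. Divide both $R+\mathcal B(\cdot)$ and $\mathcal M(\cdot)$ in (4) by $\|Z^i_t\|$. Since $\mathcal B(V)>0$, we obtain $K^{i+1}_t\to\mathcal G^{i+1}(K^0)$.

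Lemma 3(a) now shows that $Z^{i_0}_t$ is bounded, and Lemma 1 gives the convergence. The map $\mathcal G$ involves only the system matrices. $\square$

**Theorem 4.** *Let $n\ge3$ and $1\le m\le d$. The non-regular systems lie in a proper algebraic subset of the space of matrices $(A_l,B_l)_{l=0}^d$. Hence, outside a closed null set of systems, Assumption 1 implies that (3)–(4) is horizon-free from every constant gain.*

*Proof.* We count dimensions over $\mathbb C$. Let $B[v]$ be the $(d+1)\times m$ matrix with rows $v^\top B_l$. After excluding a proper algebraic set of tuples $(B_l)$, we may assume that $B[v]$ has rank $m$ for some $v$. For real $v$, rank $m$ is equivalent to $\mathcal B(vv^\top)>0$.

Suppose a real gain $K$ is of neither type. Then its closed-loop tuple has one of the following:

1. a nonzero invariant subspace of codimension at least two;
2. an invariant hyperplane $\{v^\top x=0\}$ with $\operatorname{rank}B[v]<m$;
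3. an invariant hyperplane with a cyclic decomposition;
4. a cyclic decomposition of $\mathbb C^n$.

Indeed, suppose case 1 does not occur. Since $n\ge3$, there is then at most one invariant hyperplane. If there is one, it is real by conjugation and contains no smaller nonzero invariant subspace. So the only remaining obstructions are cases 2–4.

Fix $(B_l)$. We show that in each case the tuples $(A_l)$ form a constructible set of positive codimension.

Let $H$ be invariant, of dimension $r$ and codimension $c$. The $(d+1)nr$ entries of the restrictions $A_l|_H$ are determined by $H$, $K|_H$ and the restricted closed-loop tuple. These data have $rc+mr+(d+1)r^2$ parameters. So the codimension is at least $r(dc-m)$. This is positive in case 1 and nonnegative when $c=1$. In case 2, $v$ lies in a proper subvariety, which removes one more parameter.

Tuples on $\mathbb C^r$ with a cyclic decomposition of dimensions $r_j$ form a set of dimension at most

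$$r^2-\sum_jr_j^2+(d+1)\sum_jr_jr_{j+1}\le r^2+\tfrac12dr^2 .$$

Here we used $\sum_jr_jr_{j+1}\le\min(\sum_jr_j^2,\ r^2/2)$. The bound is less than $(d+1)r^2$, which settles case 3.

In case 4, the tuples $A_l=F_l-B_lK$ form a set of dimension at most $n^2+\frac12dn^2+mn$. This is less than $(d+1)n^2$, because $m\le d$ and $n\ge3$.

The Zariski closure of the union of all these sets, with $(B_l)$ varying, is therefore proper. Its real points form a closed null set. $\square$

### 4.2 Gain probing with unknown dynamics

To cover all systems, replace (3) by

$$P^i_k=Q_N+(K^i_k)^\top RK^i_k+\mathcal L_{K^i_k}(P^i_{k+1})+\varepsilon^2\operatorname{tr}\big(R+\mathcal B(P^i_{k+1})\big)I,\tag{23}$$

and keep (4) and the terminal condition. Equation (23) evaluates the random gain $K^i_k+\varepsilon\Xi_k$, where the matrices $\Xi_k$ have independent standard Gaussian entries, independent of the system noise.

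**Theorem 5.** *Let $n$, $m$ and $d$ be arbitrary. Let $Y=I+\mathcal L_{K^{\rm s}}(Y)$ and $0<\varepsilon^2<1/\operatorname{tr}\mathcal B(Y)$. For every constant $K^0$ there is $i_0$, independent of $T$, such that the following hold.*

*(a) The iterates of (23) and (4) are bounded uniformly in $k$ and $T$ for $i\ge i_0$. They converge uniformly to a limit $P^\varepsilon_k$, and $\sup_{k,T}\|P^\varepsilon_k-P_k\|=O(\varepsilon^2)$ as $\varepsilon\to0$.*

*(b) If $\varepsilon$ is set to zero from any step $i\ge i_0$ onward, the iterates converge to $P_k$ uniformly in $k$ and $T$, with rate (7).*

*Proof.* After the shift by $\tilde P$, equation (23) has the form (6), with a larger weight $W$ and with the operator

$$\mathcal L^\varepsilon_K(X)=\mathcal L_K(X)+\varepsilon^2\operatorname{tr}\mathcal B(X)\,I .$$

This is the operator of an augmented system. Its additional noise channels have zero input matrices and state matrices $\varepsilon B_le_re_s^\top$, for $0\le l\le d$, $r\le m$ and $s\le n$. The augmented system is stabilizable, since $\mathcal L^\varepsilon_{K^{\rm s}}(Y)<Y$.

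Let $\mathcal C\ne0$ be the smallest subspace that contains the ranges of all $B_l$ and is invariant under all $A_l$. It is invariant for every gain. We claim that the augmented tuple restricted to $\mathcal C$ is primitive for every $K$.

Because of the new channels, a nonzero invariant subspace contains the ranges of all $B_l$. It is then invariant under all $A_l$, so it is the whole complexification of $\mathcal C$. Also, some $B_le_re_s^\top$ has nonzero trace, which excludes a cyclic decomposition. This proves the claim, so the restricted system is regular.

Let $\rho_{\mathcal C}(K)$ be the spectral radius for the restricted system, and let $\rho'$ be that for the quotient $\mathbb R^n/\mathcal C$. The quotient does not depend on $K$, so $\rho'<1$. The operator $\mathcal L^\varepsilon_K$ is block triangular. Its remaining diagonal block, which acts on the cross terms, has spectral radius at most $(\rho'\rho_{\mathcal C}(K))^{1/2}$. This follows by applying the Cauchy–Schwarz inequality to its powers.

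Consequently, if $\rho_{\mathcal C}(K)<1$, then $\mathcal L^\varepsilon_K$ is stable. If $\rho_{\mathcal C}(K)\ge1$, this number is a simple eigenvalue of $\mathcal L^\varepsilon_K$ and the only one of maximal modulus. Its positive semidefinite eigenvector $V$ restricts on $\mathcal C$ to a positive multiple of the eigenvector for the restricted system. In particular, $\mathcal B(V)>0$.

The induction in the proof of Theorem 3 therefore applies. As long as $\rho_{\mathcal C}\ge1$, the next gain sequence has a limit as $t\to\infty$, and the restrictions of these limits to $\mathcal C$ follow the map $\mathcal G$ of the restricted system. Lemma 4 gives an index $i_0$ with $\rho_{\mathcal C}<1$. Lemmas 3(a) and 1 then give boundedness and uniform convergence.

To estimate the limit $Z^\varepsilon_t=P^\varepsilon_k-\tilde P$, put $c=\sup_t\operatorname{tr}\Upsilon_t(Z_t)$ and $\nu=2c\varepsilon^2/\alpha$. Suppose $\nu\le1$ and $Z^\varepsilon_t\le(1+\nu)Z_t$. Using the optimal gain $K_t$ of the original problem, we find

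$$Z^\varepsilon_{t+1}\le(1+\nu)Z_{t+1}-\nu\alpha I+2c\varepsilon^2I=(1+\nu)Z_{t+1}.$$

By induction, $Z_t\le Z^\varepsilon_t\le(1+\nu)Z_t$ for all $t$. This proves (a).

For (b), the value of a gain sequence under (3) is at most its value under (23). So the gains at any step $i\ge i_0$ have bounded value under (3). Apply Lemma 1(b) with these gains as the initial sequence. $\square$

**Remark 2.** The extra term in (23) needs no model. At each stage, the least-squares equations of [1, Section 3.2] already return $\mathcal B(X)$ and $\mathcal M(X)$ for the current continuation weight $X$. With exact moments and the rank condition imposed there, the data-based iterates equal the model-based ones. Theorems 2–5 then apply to them as well. Sampling errors are not considered here.

## 5 Example

We compare the results on system (11). By Theorem 1, the mean field iterates are bounded uniformly in $T$ from the third step on.

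The system is not regular, because $e_3$ spans an invariant line under the feedback $u=(2x_1,-x_2)$. From this feedback, the individual iteration needs $\Omega(T/\log T)$ steps. Adding a zero noise channel gives $n=3$ and $m=d=2$. So the exceptional set in Theorem 4 cannot be dropped in general.

For the stabilizing feedback $u=(-x_3,-x_2)$, one finds $Y=\operatorname{diag}(\frac43,\frac{10}3,\frac73)$ and $\operatorname{tr}\mathcal B(Y)=7$. By Theorem 5, any probing level with $0<\varepsilon^2<1/7$ gives convergence uniformly in $T$ from every constant gain, including $u=(2x_1,-x_2)$.

## 6 Conclusion

Under Assumption 1 and exact evaluation, the two iterations of finite-population social control behave differently from a constant non-stabilizing gain. The mean field iteration is always horizon-free. The individual iteration may need order $T/\log T$ steps, although it is horizon-free for almost every system with $n\ge3$ and $m\le d$. Sufficiently weak probing removes the dependence on the horizon in all dimensions.

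The indices $i_0$ and $i_1$ in Theorems 3 and 5 may depend on the system and the initial gain, and we give no explicit bounds for them. The logarithmic gap in the worst case remains open. So does the generic behavior of the unmodified iteration in the dimensions not covered by Theorem 4.
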